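# A Short Proof of the Equal-Peak Property in Minimax Persistent Monitoring with Strictly Increasing Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent repeats a fixed tour of a finite set of targets and chooses its dwell-times to minimize the largest long-run weighted norm of their Kalman–Bucy error covariances. A result of Pinto, Welikala, Andersson, Hendrickx and Cassandras states that, at an optimum, all observed targets have the same peak uncertainty and no other target has a larger one. We give a short proof for observable targets of any dimension with positive definite noise intensities, continuous strictly increasing weights, and any strictly increasing norm, such as the trace. Repeated visits and unobserved targets are allowed. The proof consists of one comparison identity and one transfer of dwell-time. For the spectral norm, an example shows that the property can fail at some optima. For every increasing norm, we show that it holds at some optimum whenever one exists, and at all optima unless the optimal cost equals that of observing every target permanently.

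## I. Introduction

In persistent monitoring, mobile sensors return indefinitely to points of interest (targets) whose states evolve randomly. Examples include the surveillance of wildfires [1] and of ocean temperature [2]. Time spent at one target is lost to the others, so a basic question is how long each visit should last.

Related problems include scheduling Kalman filters under an average cost [3] and patrolling a graph to minimize the largest weighted time between visits [4]. The closest work is that of Pinto et al., who minimize the worst long-run covariance. Their central result is that optimal dwell-times equalize the peak uncertainties. It appears in [5, Prop. 4] for unstable targets and in [6, Prop. 3] in the general form treated here.

The proof in [6] shortens a visit to a target with a low peak. This changes the period, and with it the schedule of every target. To control the effect, that proof passes to the periodic Riccati solution, asserts that its time derivative is definite, and locates its peaks. It then differentiates the peaks with respect to all observation and waiting times, using Lyapunov equations and the sensitivity analysis of [7]. The definiteness assertion can fail for vector states (Section IV).

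Our proof keeps the period fixed and passes a little time to the *nearest* visit to a worst target. One target gains an observation interval, one loses an interval, and all others are unaffected. It then suffices to know that a peak decreases when an interval is added and varies continuously with the schedule. Both facts follow from one identity. No periodic solution, location of peaks or derivative with respect to dwell-times is needed.

Several ingredients are known. Exchange arguments are standard in max-min allocation (e.g., [8, Lemma 4.1]), and [5], [6] redistribute time at a fixed period when each target is visited once. Comparison of Riccati solutions is classical [9], and [7, Lemma 1] gives its non-strict form in the present setting. Bounding one solution by a scalar multiple of another is the idea behind contraction in Thompson's metric [10], [11]. The contribution here is the choice of transfer, which makes these elementary tools sufficient even with repeated visits, together with the results of Section IV.

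Section II states the problem and Section III proves the equal-peak property. Section IV, on which that proof does not depend, treats norms that are increasing but not strictly so. Section V concludes.

## II. Problem Formulation

We use the model of [6]. Target $i\in\mathcal V=\{1,\dots,M\}$ has a state $\phi_i\in\mathbb R^{L_i}$ and, while the agent dwells there, produces a measurement $z_i$:
$$\dot\phi_i=A_i\phi_i+B_iu_i+w_i,\qquad z_i=H_i\phi_i+v_i .$$
The inputs $u_i$ are known. The noises $w_i,v_i$ are independent, white and Gaussian, with intensities $Q_i\succ0$ and $R_i\succ0$. Let $\eta_i(t)$ be $1$ while target $i$ is observed and $0$ otherwise. Its Kalman–Bucy error covariance $\Omega_i(t)\succeq0$ starts from a fixed value and obeys
$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\Omega_iG_i\Omega_i,\qquad G_i=H_i'R_i^{-1}H_i. \tag{1}$$
Given a norm and weighting functions $g_i$, the peak uncertainty of target $i$ and the overall cost are
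$$J_i=\limsup_{t\to\infty}g_i(\|\Omega_i(t)\|),\qquad J=\max_{i\in\mathcal V}J_i. \tag{2}$$

A norm is *increasing* if $0\preceq X\preceq Y$ implies $\|X\|\le\|Y\|$. It is *strictly increasing* if, moreover, equality forces $X=Y$. The trace, the Frobenius norm and all Schatten $p$-norms with $p<\infty$ are strictly increasing. The spectral norm is only increasing.

**Assumption 1.** Every pair $(A_i,H_i)$ is observable. In particular, $G_i\ne0$.

**Assumption 2.** The norm is increasing. Every $g_i$ is continuous, strictly increasing and unbounded, with $g_i(0)=0$.

The problem statement of [6] does not list monotonicity of the norm or continuity of $g_i$. Its proof of the equal-peak property, however, takes the norm to be strictly increasing and needs continuity to choose a small perturbation.

### A. Periodic Policies

Fix a visiting sequence $\Xi=[y_1,\dots,y_N]$ that, as in [6, Sec. III-B], contains every target at least once. A dwelling sequence is a vector $\mathcal T=[t_1,\dots,t_N]$ with $t_k\ge0$. Starting at $y_1$ at time $0$, the agent dwells for $t_k$ at $y_k$, travels to the next target, and repeats the tour forever. Travel times are fixed. The period $T>0$ is the sum of all dwell and travel times.

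**Definition 1.** A target is *active* if one of its dwell-times is positive, and *critical* if $J_i=J$. A dwelling sequence is *balanced* if every active target is critical.

An active target has a bounded covariance, for a classical reason. In every period it is observed on an interval of fixed length, over which the observability Gramian is invertible. Apply least squares to the latest complete such interval and propagate the estimate to the present with the model. The error depends only on the noises during the last $2T$ units of time, and its covariance is bounded uniformly in time. The Kalman–Bucy filter does no worse.

## III. Properties of an Optimal Policy

### A. A Single Target under Two Schedules

Fix a target and a period $T$, and drop the index $i$. A *schedule* is a $T$-periodic, right-continuous function $\eta$ with values in $\{0,1\}$ and finitely many switches per period. Let
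$$h(\eta)=\limsup_{t\to\infty}\|\Omega(t)\|\in[0,\infty].$$
The peak uncertainty is $g(h(\eta))$, where $g(\infty)=\infty$.

For a schedule $\zeta$ and a symmetric matrix function $X$, define the residual
$$\mathcal R_\zeta[X]=\dot X-AX-XA'-Q+\zeta XGX .$$
Expanding shows that the difference $D=X-Y$ of two such functions satisfies
$$\dot D=FD+DF'+E,\qquad F=A-\tfrac12\zeta(X+Y)G,\quad E=\mathcal R_\zeta[X]-\mathcal R_\zeta[Y]. \tag{3}$$
If $\Phi$ is the transition matrix of $F$, then
$$D(t)=\Phi(t,s)D(s)\Phi(t,s)'+\int_s^t\Phi(t,r)E(r)\Phi(t,r)'\,dr .$$
Thus $D(s)\succeq0$ and $E\succeq0$ imply $D(t)\succeq0$ for $t\ge s$. We call this *comparison*.

Suppose that this applies with $s=0$ and that $X,Y$ are bounded. Then $F$ is bounded, so the singular values of $\Phi(t,r)$ are bounded away from zero for $0\le t-r\le T$. Hence there is $\mu>0$ such that
$$f(D(t))\ge\mu\int_{t-T}^tf(E(r))\,dr\qquad\text{for }t\ge T,\quad f\in\{\operatorname{tr},\lambda_{\min}\}. \tag{4}$$
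In particular, let $X$ be a bounded covariance, $\zeta$ its schedule and $Y=0$. Then $E=Q$, so for some $\gamma>0$,
$$X(t)\succeq\gamma I\qquad\text{for }t\ge T. \tag{5}$$

The first lemma will be applied to the target that gains time.

**Lemma 1.** *Let the norm be strictly increasing. If $\eta\le\zeta$, $\eta\ne\zeta$ and $h(\eta)<\infty$, then $h(\zeta)<h(\eta)$.*

*Proof.* Let $X,Y$ be the covariances under $\eta,\zeta$. Then $E=(\zeta-\eta)XGX\succeq0$, so $0\preceq Y\preceq X$ and both are bounded. By (4) and (5),
$$\operatorname{tr}\big(X(t)-Y(t)\big)\ge\mu\gamma^2\operatorname{tr}(G)\int_0^T(\zeta-\eta)>0\qquad\text{for }t\ge2T.$$
Choose times tending to infinity along which $(X,Y)$ converges to a pair $(X_*,Y_*)$ with $\|Y_*\|=h(\zeta)$. Then $Y_*\preceq X_*$ and $Y_*\ne X_*$, so $h(\zeta)<\|X_*\|\le h(\eta)$. ∎

The second lemma protects the target that loses time.

**Lemma 2.** *For every increasing norm, the map $h$ into $[0,\infty]$ is continuous with respect to the distance $\int_0^T|\eta-\zeta|$.*

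*Proof.* Let $X,Y$ be the covariances under $\eta,\zeta$, and suppose that $h(\eta)\le K<\infty$. Put $\delta=|\eta-\zeta|$ and $\epsilon=\int_0^T\delta$. From some time $s\ge T$ on we have $\|X\|\le K+1$, and therefore
$$aX\preceq Q,\qquad XGX\preceq bX,$$
where $a,b>0$ depend on $K$ but not on the schedules.

By (5) we can choose $\theta(s)\ge1$ with $\theta(s)X(s)\succeq Y(s)$. For $t\ge s$, let $\theta$ solve the scalar linear equation
$$\dot\theta=a(1-\theta)+b\delta\theta .$$
Its right-hand side is nonnegative at $\theta=1$, so $\theta\ge1$. Consequently $\theta\zeta-\eta\ge-\delta$, and
$$\mathcal R_\zeta[\theta X]=\dot\theta X+(\theta-1)Q+\theta(\theta\zeta-\eta)XGX\succeq\big(\dot\theta+a(\theta-1)-b\delta\theta\big)X=0 .$$
Comparison gives $Y\preceq\theta X$ on $[s,\infty)$. Since $\int_r^t(b\delta-a)\le b\epsilon-(a-b\epsilon/T)(t-r)$, variation of constants bounds $\limsup\theta$ and yields
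$$h(\zeta)\le\frac{a\,e^{b\epsilon}}{a-b\epsilon/T}\,h(\eta)\qquad\text{whenever }b\epsilon<aT. \tag{6}$$

Now let $\eta_n\to\eta$. If $h(\eta)$ is finite, (6) gives $\limsup h(\eta_n)\le h(\eta)$. If $\liminf h(\eta_n)$ is finite, (6) with the roles exchanged, along a subsequence attaining it, gives $h(\eta)\le\liminf h(\eta_n)$. Each inequality is trivial in the remaining case. ∎

**Remark 1.** The proof does not use $X(0)=Y(0)$. Taking $\epsilon=0$ in (6) shows that $h$ is independent of the initial covariance.

### B. Necessary Condition for Optimality

We can now prove [6, Prop. 3]. Optimality at a fixed period is enough.

**Proposition 1.** *Let Assumptions 1 and 2 hold with a strictly increasing norm, and let $\Xi$ contain every target. If $\mathcal T$ minimizes $J$ over all dwelling sequences, or only over those with the same period, then $\mathcal T$ is balanced. That is,*
$$\limsup_{t\to\infty}g_i(\|\Omega_i(t)\|)=\limsup_{t\to\infty}g_j(\|\Omega_j(t)\|)\ge\limsup_{t\to\infty}g_p(\|\Omega_p(t)\|)$$
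*for all active targets $i,j$ and every target $p$.*

*Proof.* Suppose that some minimizer with period $T$ is not balanced. Among all such minimizers, take one with the fewest critical targets, and call its cost $J^*$. Its total dwell-time is positive. Dividing that total evenly among the visits would make every target active, so $J^*<\infty$.

There are indices $\ell,m\in\{1,\dots,N\}$ such that
$$t_\ell>0,\qquad y_\ell\text{ is not critical},\qquad y_m\text{ is critical}.$$
Choose them with $|\ell-m|$ minimal. Every $k$ strictly between them has $t_k=0$. Otherwise $k$ could replace $m$ if $y_k$ is critical, and $\ell$ if it is not.

For $0<\epsilon<t_\ell$, replace $t_\ell$ by $t_\ell-\epsilon$ and $t_m$ by $t_m+\epsilon$. The period is unchanged. If $\ell<m$, visit $\ell$ ends $\epsilon$ earlier and visit $m$ starts $\epsilon$ earlier. If $m<\ell$, visit $m$ ends $\epsilon$ later and visit $\ell$ starts $\epsilon$ later. The only other visits that move are those in between, which have length zero. So target $y_m$ keeps all its observation times and gains an interval, target $y_\ell$ loses an interval of length $\epsilon$, and every other schedule stays the same.

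By Lemma 1, the peak of $y_m$ falls below $J^*$. By Lemma 2, the peak of $y_\ell$ stays below $J^*$ when $\epsilon$ is small. The new dwelling sequence costs at most $J^*$, so it is again a minimizer. It is not balanced, because $y_\ell$ is still active and not critical. Yet it has one critical target fewer, a contradiction. ∎

## IV. Extension to Norms That Are Not Strictly Increasing

Strictness cannot simply be dropped from Proposition 1.

**Example 1.** Take the spectral norm and two targets with $g_1(x)=x$ and $g_2(x)=2x$. For both, let $R=\Omega(0)=I$ and
$$A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad Q=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad H=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Assumptions 1 and 2 hold. Substitution in (1) gives $\Omega=\operatorname{diag}(\omega,1)$, where $\dot\omega=2-2\omega-\eta\omega^2$ and hence $0<\omega\le1$. Thus $J_1=1$ and $J_2=2$ under every policy. All dwelling sequences are optimal, and none in which target 1 is active is balanced.

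The spectral norm satisfies $\|X\|<\|Y\|$ whenever $0\preceq X\prec Y$, so this weaker reading of "strictly increasing" does not suffice. Also, the $(2,2)$ entry of $\Omega$ is constant in the example, so the definiteness assertions of [6, Lemma 1 and Prop. 2] fail there.

In the example, even permanent observation, denoted by $\mathbf 1$, would not lower the cost. The next lemma shows that this is the only obstruction. Its proof is in the Appendix.

**Lemma 3.** *Let the norm be increasing. If $\eta\le\zeta$, $\eta\ne\zeta$ and $h(\mathbf 1)<h(\eta)<\infty$, then $h(\zeta)<h(\eta)$.*

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\Xi$ contain every target, and let $\mathcal T^*$ minimize $J$ over the dwelling sequences with its period.*

*(a) Some balanced dwelling sequence has the same period and cost as $\mathcal T^*$. In particular, a unique minimizer is balanced.*

*(b) $\mathcal T^*$ itself is balanced if $J(\mathcal T^*)\ne\max_i g_i(h_i(\mathbf 1))$.*

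*Proof.* (a) The dwelling sequences with this period form a compact simplex, on which the schedules vary continuously. Mark with a superscript $n$ the quantities computed with the strictly increasing norm $\|X\|+\operatorname{tr}(X)/n$. By Lemma 2, $J^n$ has a minimizer $\mathcal T_n$ on the simplex. By Proposition 1, it is balanced for that norm. Pass to a subsequence with $\mathcal T_n\to\mathcal T_0$.

We have $h_i\le h_i^n\le(1+C/n)h_i$ for a constant $C$, so Lemma 2 gives $J_i^n(\mathcal T_n)\to J_i(\mathcal T_0)$. Letting $n\to\infty$ in $J^n(\mathcal T_n)\le J^n(\mathcal T^*)$ shows that $\mathcal T_0$ is a minimizer. A target $i$ that is active under $\mathcal T_0$ is active under $\mathcal T_n$ for large $n$. Hence $J_i^n(\mathcal T_n)=J^n(\mathcal T_n)$, and in the limit $J_i(\mathcal T_0)=J(\mathcal T_0)$.

(b) Comparison gives $J(\mathcal T^*)\ge\max_i g_i(h_i(\mathbf 1))$. If the inequality is strict, every critical target $j$ of every minimizer satisfies $h_j(\eta_j)>h_j(\mathbf 1)$. The proof of Proposition 1 then applies with Lemma 3 in place of Lemma 1. ∎

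## V. Conclusion

For strictly increasing norms, the equal-peak property follows from Riccati comparison and a transfer of dwell-time that affects only two targets. For other increasing norms, an optimum can always be replaced by a balanced one, and replacement is needed only when permanent observation of all targets would bring no improvement.

## Appendix: Proof of Lemma 3

We use the classical Hamiltonian system of the Riccati equation [9], and the inverse covariance as a Lyapunov function, as in [7, Prop. 3].

Let $X\succeq Y\succeq Z$ be the covariances under $\eta\le\zeta\le\mathbf 1$. They are bounded, and hence Lipschitz by (1). Choose integers $k_n\to\infty$ and $\tau_n\to\tau$ in $[0,T]$ with $\|Y(k_nT+\tau_n)\|\to h(\zeta)$. By the Arzelà–Ascoli theorem, a subsequence of the translates by $k_nT$ converges locally uniformly to bounded solutions of the same three equations on $\mathbb R$. Call these $X,Y,Z$ again. By (5) and the construction,
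$$X\succeq Y\succeq Z\succeq\gamma I,\qquad\|X(\tau)\|\le h(\eta),\quad\|Y(\tau)\|=h(\zeta),\quad\|Z(\tau)\|\le h(\mathbf 1).$$

It suffices to prove that
$$\ker\,(X-Y)(\tau)\subseteq\ker\,(X-Z)(\tau). \tag{7}$$
Indeed, both matrices are positive semidefinite, so (7) gives $(X-Y)(\tau)\succeq\alpha(X-Z)(\tau)$ for some $\alpha\in(0,1]$. Then $Y(\tau)\preceq(1-\alpha)X(\tau)+\alpha Z(\tau)$, and
$$h(\zeta)\le(1-\alpha)h(\eta)+\alpha h(\mathbf 1)<h(\eta).$$

To prove (7), take $F$ from (3). Let $\dot c=-F'c$ with $c(\tau)\in\ker\,(X-Y)(\tau)$, and put $x=Xc$. By (3),
$$\tfrac{d}{dt}\,c'(X-Y)c=(\zeta-\eta)\,x'Gx\ge0 .$$
The function $c'(X-Y)c$ is nonnegative, nondecreasing and zero at $\tau$, so it vanishes on $(-\infty,\tau]$. On this half-line, therefore, $x=Yc$, and $Gx=0$ wherever $\zeta>\eta$. Using $x=Xc=Yc$ and the equation for $Y$, we obtain
$$\dot c=-A'c+\zeta Gx,\qquad\dot x=Ax+Qc. \tag{8}$$

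On an interval where $\zeta>\eta$, the pair $(c,x)$ agrees with a solution $(\hat c,\hat x)$ of the constant-coefficient system obtained by deleting $\zeta Gx$. The function $G\hat x$ is analytic and vanishes on that interval, so it vanishes everywhere. Thus $(\hat c,\hat x)$ also solves (8). By uniqueness, $Gx=0$ on all of $(-\infty,\tau]$.

Now (8) gives $\frac{d}{dt}c'x=c'Qc$. Since $c'x=c'Xc\ge0$, the integral $\int_{-\infty}^\tau c'Qc$ is finite. Hence $c(s_n)\to0$ along some sequence $s_n\to-\infty$.

Finally, let $e=x-Zc=(X-Z)c$. From (8), $Gx=0$ and the equation for $Z$, we get $\dot e=(A-ZG)e$ and
$$\tfrac{d}{dt}\,e'Z^{-1}e=-e'\big(G+Z^{-1}QZ^{-1}\big)e\le0 .$$
Since $e(s_n)\to0$ and $Z\succeq\gamma I$, it follows that $e(\tau)=0$. This proves (7). ∎
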